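# Distributed Optimization over Tensor Nuclear-norm Balls Requires Full-Gradient Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Over the matrix nuclear-norm ball, distributed Frank-Wolfe methods reach any fixed accuracy by exchanging vectors instead of gradient matrices. We prove that no algorithm achieves this saving for tensors of order $p\ge3$ and side length $n$. A near-optimal point can be described in $O(n)$ bits, but two workers with separate data need $\Omega(n^p)$ bits to find one. The bound is tight up to a constant factor. It holds at a fixed accuracy, for linear losses, and for randomized protocols with unlimited computation and rounds. For smooth convex losses, it holds even for estimating the optimal value.

## 1 Introduction

We study convex minimization under a tensor nuclear-norm constraint:

$$\min_{\|X\|_*\le1}F(X)=\tfrac12\big(f_1(X)+f_2(X)\big).\tag{1}$$

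Here $X\in(\mathbb R^n)^{\otimes p}$, and only worker $i$ knows $f_i$. The feasible set is the convex hull of the *atoms* $u_1\otimes\dots\otimes u_p$, where the $u_j$ are unit vectors. The case $p=2$ is the usual nuclear-norm ball. Higher orders arise in tensor completion [Yuan and Zhang, 2016] and in polynomial networks with higher degree or several outputs [Livni et al., 2014; Blondel et al., 2017].

The Frank-Wolfe (FW) method builds its solution from atoms, and an atom is much shorter than a gradient. Zhuo et al. [2019] use this to train matrix models, including quadratic networks, with messages of size $O(n)$ instead of $O(n^2)$. Each of their workers sees all the data and computes an atom alone. This way of saving communication works at every order $p$.

With separate data, the workers must find each atom together. For matrices the power method does so cheaply, and the saving survives [Zheng et al., 2018]. For tensors the best atom is NP-hard to compute, but this does not tell us how much must be communicated. Two questions remain:

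*(1) Can workers with unlimited computing power solve the tensor problem with communication close to the size of an atom?*

*(2) If not, can they at least send asymptotically less than a full gradient?*

The answer to both is no.

### Our contributions.

We show that, for every $p\ge3$ and every sufficiently small fixed accuracy, Problem (1) has randomized communication complexity $\Theta(n^p)$. Below this budget the success probability is exponentially small, already for a single linear optimization step.

We prove the same bound for estimating the optimal value of smooth convex losses. We also derive lower bounds for polynomial networks and for multi-pass rank-one tensor approximation.

The proof joins the two workers' inputs by a reversible diffusion along a hidden rank-one direction. This reduces an arbitrary interactive protocol to one moment inequality for Gaussian matrices.

### Related work.

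**Distributed Frank-Wolfe algorithms.** Besides the two matrix algorithms above, Bellet et al. [2015] give upper and lower communication bounds for $\ell_1$ and simplex constraints. There the cost is governed by the size of the selected atoms.

**Tensor approximation.** The tensor spectral and nuclear norms are NP-hard to compute [Hillar and Lim, 2013; Friedland and Lim, 2018]. Our bounds need no complexity assumption. Song et al. [2019] give communication-efficient low-rank approximation with relative Frobenius error. That guarantee does not solve (1), since the zero tensor meets it on our instances.

**Information lower bounds.** The closest work is by Dudeja and Hsu [2024], who build on Braverman et al. [2016] and Dagan and Shamir [2018]. For asymmetric tensor PCA, they show that samples times passes times memory must be at least about $n^p$. This cost is summed over $\Omega(n)$ independent tensors, each with a signal that vanishes relative to its spectral norm. Our bound concerns two tensors and constant accuracy.

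Kacham and Woodruff [2023] prove logarithmic lower bounds on the rounds of adaptive linear measurement for matrix and tensor recovery. These do not restrict algorithms that use more rounds. To our knowledge, no $\Omega(n^p)$ bound was known for (1) at constant accuracy.

**Techniques.** Correlated Gaussian inputs and rectangle arguments appear in the Gap-Hamming bound of Chakrabarti and Regev [2012]. Using a reversible process in both time directions goes back to Lyons and Zheng [1988]. Our moment inequality rests on theorems of Latała [2006] and Talagrand [1996].

## 2 Preliminary

### 2.1 Frank-Wolfe method

The spectral norm $\|A\|_\sigma$ is the maximum of $\langle A,U\rangle$ over atoms $U$. We call a loss *admissible* if it satisfies the following assumption.

**Assumption 1.** On the unit nuclear-norm ball, $f$ is convex, $\nabla f$ is $1$-Lipschitz in Frobenius norm, and $\|\nabla f\|_\sigma\le1$. Also $f(0)=0$.

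Step $t$ of FW picks the atom $U_t$ that minimizes the inner product with an estimate of $\nabla F(X_{t-1})$. It then sets $X_t=(1-\eta_t)X_{t-1}+\eta_tU_t$, with $\eta_t=2/(t+1)$.

Let $F^*$ be the optimal value and $h_t=F(X_t)-F^*$. If the estimates have spectral error at most $\delta$, the standard argument [Jaggi, 2013] gives $h_t\le(1-\eta_t)h_{t-1}+2\delta\eta_t+2\eta_t^2$. By induction,

$$h_t\le\frac8{t+2}+2\delta.\tag{2}$$

### 2.2 Computational Model

There are two workers and a master, which holds no data.

**Definition 1.** A deterministic $m$-bit protocol is a binary tree of depth $m$. At each internal node, a designated worker announces one bit, which may be any measurable function of its input. The master's output is a function of the leaf. A randomized protocol is a distribution over deterministic ones.

All parties see every bit, so messages from the master are free. Asynchronous algorithms are covered by fixing a schedule. The inputs that visit a node $v$ form a rectangle $\mathcal A_v\times\mathcal B_v$, and each bit changes only one of its two sides.

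### 2.3 Notation

We write $|\cdot|$ for the Euclidean norm and $[Y]_r=(\mathbb E|Y|^r)^{1/r}$ for a random variable $Y$. Fix $p\ge3$. For positive integers $\Lambda$ and $q$, put

$$k=p-1,\qquad d=\Lambda q,\qquad N=\Lambda d,\qquad D=d^k,\qquad m=qD.$$

**Constants $C$ depend only on $p$, and never on $\Lambda$.** We always take $q$ large in terms of $p$ and $\Lambda$. In particular $N\le D$.

We identify $N\times d\times\dots\times d$ tensors of order $p$ with $N\times D$ matrices. Let $\pi$ be the law of $w=y_1\otimes\dots\otimes y_k\in\mathbb R^D$, where the $y_j$ are independent uniform unit vectors in $\mathbb R^d$.

## 3 Methodology

**A baseline method.** The unit spectral-norm ball has a $\delta$-net of size $(3/\delta)^{n^p}$. In each FW step, let both workers announce the net point nearest to their gradient, with $\delta=\varepsilon/8$. By (2), an $\varepsilon/2$-optimal point costs

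$$O\big(n^p\varepsilon^{-1}\log(1/\varepsilon)\big)\text{ bits}.\tag{3}$$

Another $O(\log(1/\varepsilon))$ bits give $F^*$ to within $\varepsilon$.

For matrices, each linear step can instead use $O(\varepsilon^{-1}\log n)$ power iterations, as in Zheng et al. [2018]. At fixed $\varepsilon$, a precision of $O(\log n)$ bits suffices, and the total is $O(n\log^2n)$ bits.

**The hard inputs.** Let $w\sim\pi$. Let $G$, $G'$ and $Z/\Lambda$ be $N\times D$ standard Gaussian matrices, with all four objects independent. Under the *null law* $\mathbb P_0$, the workers receive

$$A=Z+G,\qquad B=Z+G'.$$

These inputs are independent of $w$. To plant $w$, take an independent stationary Ornstein-Uhlenbeck process in $\mathbb R^N$,

$$d\xi_t=-\Lambda^{-2}\xi_t\,dt+\sqrt2\,dW_t,\qquad \xi_t\sim\mathcal N(0,\Lambda^2I),$$

and set $Z_t=Z(I-ww^\top)+\xi_tw^\top$. Under the *planted law* $\mathbb P_1$, the workers receive

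$$A=Z_T+G,\qquad B=Z_0+G',$$

where $T\le1$ is a constant chosen below. Each $Z_t$ has the law of $Z$ and is independent of $w$, so neither worker alone knows anything about $w$. The difference of the inputs, however, is

$$M=A-B=M_0+xw^\top,\qquad M_0=G-G',\qquad x\sim\mathcal N(0,2\lambda I),\tag{4}$$

with $\lambda=\Lambda^2(1-e^{-T/\Lambda^2})\in[T/2,T]$. When $\Lambda\gg T^{-2}$, every near-maximizer of $\langle M,X\rangle$ is correlated with $w$.

**Why interaction does not help.** A short protocol does learn something about $w$, for instance by exchanging a few rows. We must show that it cannot amplify this knowledge as the power method does.

Along the diffusion, the likelihood of a transcript changes at a rate governed by $w^\top Hw$, where $H$ is a conditional expectation of $G^\top G-NI$. Viewed as a tensor of order $2k$, $H$ has spectral norm $O(\sqrt{Nd})$. The moments of $w^\top Hw$ are controlled by one norm of $H$ for each partition of its indices.

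Partitions with at least three blocks contribute only $O\big((q/d)^{3/2}\sqrt{Nd}\big)=O(q)$. The remaining partitions also contribute $O(q)$, because the transcript is short and $G$ has few rows. For $p=2$, the spectral norm of $H$ is itself a two-block norm, and the estimate fails.

## 4 Theoretical Analysis

We first state the two lower bounds, and then the estimate behind them. All proofs are in the appendix.

**Theorem 1 (The cost of finding a solution).** *For every $p\ge3$ there are $\varepsilon,c>0$ such that the following holds for all large $n$. For every randomized protocol with at most $cn^p$ bits, there are admissible linear losses on which it outputs a feasible $X$ with $F(X)\le F^*+\varepsilon$ with probability at most $e^{-cn}$.*

**Theorem 2 (The cost of estimating the optimal value).** *With the same constants, for every randomized protocol with at most $cn^p$ bits, there are admissible losses on which it estimates $F^*$ to within $\varepsilon$ with probability at most $\frac12+e^{-cn}$.*

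By (3), both bounds are tight at every fixed accuracy at most $\varepsilon$. Table 1 compares matrices and tensors. Its first column follows from (2) by rounding the atoms.

| | Bits to describe a solution | Bits to find one |
|---|---|---|
| $p=2$ | $O(n)$ | $O(n\log^2n)$ |
| $p\ge3$ | $O(n)$ | $\Theta(n^p)$ |

*Table 1: Two workers with separate data, at a small fixed accuracy.*

Both theorems follow from a comparison of the two input laws.

**Theorem 3 (Short protocols leave the direction hidden).** *There is $T\in(0,e^{-3}]$, depending only on $p$, such that the following holds for every $\Lambda$ and all large $q$. Let $V$ be the leaf of a deterministic $m$-bit protocol on $(A,B)$. For every measurable $\varphi$ with values in $[0,1]$,*

$$\mathbb E_1\,\varphi(V,B,w)\le e^{q}\,\mathbb E_0\,\varphi(V,B,w)+2me^{-q}.$$

Since $T$ does not depend on $\Lambda$, we can enlarge $\Lambda$ until the planted term in (4) determines the optimum.

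### 4.1 Polynomial Networks and Streaming

Consider two-layer networks with activation $t\mapsto t^p$, unit hidden weights, and output weights of $\ell_1$ norm at most one. Their coefficient tensors form the set $\mathcal S=\operatorname{conv}\{\pm u^{\otimes p}:u\in\mathbb R^n,\ |u|=1\}$.

**Corollary 1 (Polynomial networks).** *Theorem 1 also holds over $\mathcal S$, for linear losses bounded by one on $\mathcal S$.*

**Corollary 2 (Multi-pass rank-one approximation).** *Let $p\ge3$, and let an integer tensor $M$ with polynomially bounded entries arrive as a stream of additive updates. Suppose an algorithm with $r$ passes and $s$ bits of memory outputs, with probability at least $2/3$, an atom $U$ with $\langle M,U\rangle\ge(1-\varepsilon/2)\|M\|_\sigma$. Then $rs=\Omega(n^p)$.*

## 5 Conclusion

With separate data, the communication saving of Frank-Wolfe over nuclear-norm balls is specific to matrices. From order three onward, sending quantized full gradients is optimal up to a constant factor.

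Our accuracy $\varepsilon$ is a small constant. We leave open whether every constant-factor approximation of the best atom needs $\Omega(n^p)$ bits, and whether Theorem 2 holds for linear losses.

## Appendix A. Moment Analysis of Conditioned Gaussian Matrices

Let $H$ be a tensor and $P$ a partition of its indices. We write $\|H\|_P$ for the spectral norm of $H$ after the indices in each block of $P$ are merged. One block gives the Frobenius norm, and two blocks give the operator norm of a flattening.

We use three published results.

**(F1)** [Latała, 2006, Theorem 1]. If $H$ has order $2k$, the $g_j$ are independent standard Gaussian vectors, and $q\ge2$, then
$$[\langle H,g_1\otimes\dots\otimes g_{2k}\rangle]_q\le C\sum_Pq^{|P|/2}\|H\|_P.$$

**(F2)** [Talagrand, 1996]. A law with relative entropy $\kappa$ with respect to the standard Gaussian can be coupled to that Gaussian with mean squared distance at most $2\kappa$. In particular, its mean has squared norm at most $2\kappa$.

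**(F3)** [Tropp, 2015, Theorem 4.1.1]. If $K$ is a centered, jointly Gaussian $d_1\times d_2$ matrix, then $\mathbb E\|K\|_{\rm op}\le\sqrt{2\omega\log(d_1+d_2)}$, where $\omega=\max(\|\mathbb EKK^\top\|_{\rm op},\|\mathbb EK^\top K\|_{\rm op})$.

We also use Gaussian concentration: $[f-\mathbb Ef]_q\le CL\sqrt q$ for an $L$-Lipschitz function $f$. Finally, independent standard Gaussians $g,g'\in\mathbb R^s$ satisfy

$$[\langle g,g'\rangle]_r\le C\sqrt{rs}\qquad(2\le r\le s).\tag{5}$$

Below, $G,U,U'$ are independent $N\times D$ standard Gaussian matrices. We view $D\times D$ matrices as tensors of order $2k$ with side length $d$.

**Lemma 1.**

*(a) If $Y$ is a standard Gaussian tensor of order at most three whose side lengths sum to $s$, then $[\|Y\|_\sigma]_r\le C\sqrt{s+r}$.*

*(b) For every seminorm, $[\|G^\top G-NI\|]_q\le2[\|U^\top U'\|]_q$.*

*(c) $[\|G^\top G-NI\|_\sigma]_q\le C\sqrt{Nd}$.*

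*Proof.* The norm of an $\ell$-linear form is at most twice its maximum absolute value over a product of $1/(2\ell)$-nets of the spheres. If the side lengths sum to $s$, this product can be chosen with at most $(5\ell)^s$ points. Taking moments of order $s+r$ proves (a).

For (b), Jensen's inequality lets us replace $NI$ by $\tilde G^\top\tilde G$, with $\tilde G$ an independent copy of $G$. Setting $U,U'=(G\pm\tilde G)/\sqrt2$ gives $G^\top G-\tilde G^\top\tilde G=U^\top U'+U'^\top U$. The two terms have the same law.

For (c), apply (b) and then the net argument to $U^\top U'$, with $s=2kd$ and moments of order $d$. Each evaluation is bounded by (5) in dimension $N$. ∎

For the rest of this appendix, let $\mathcal F$ be a $\sigma$-field and $\nu$ the conditional law of $G$ given $\mathcal F$. Let $\kappa$ be the relative entropy of $\nu$ with respect to the standard Gaussian. We assume

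$$[\kappa]_q\le2qD,\tag{6}$$

and define $H=\mathbb E_\nu[G^\top G]-NI$. By conditional Jensen, parts (b) and (c) of Lemma 1 also hold with $H$ on the left.

**Lemma 2.** *If $P$ has $\ell$ blocks, then $[\|H\|_P]_q\le CDq^{1-\ell/2}$.*

*Proof.* There are four cases.

**At least three blocks.** A tensor of order $b$, side length $d$ and Frobenius norm one has nuclear norm at most $d^{(b-1)/2}$. To see this, split it into $d^{b-1}$ fibers and use Cauchy–Schwarz. Applying this to each block gives $\|H\|_P\le Dd^{-\ell/2}\|H\|_\sigma$. By Lemma 1(c),

$$[\|H\|_P]_q\le CDd^{-\ell/2}\sqrt{Nd}=CDq^{1-\ell/2}\Lambda^{(3-\ell)/2}\le CDq^{1-\ell/2}.$$

**One block.** Couple $G\sim\nu$ to a standard Gaussian $\tilde G$ by (F2). Then $H$ is the mean of $(G-\tilde G)^\top G+\tilde G^\top(G-\tilde G)$, so

$$\|H\|_F\le\sqrt{2\kappa}\,\Big((\mathbb E_\nu\|G\|_{\rm op}^2)^{1/2}+C\sqrt D\Big).$$

Cauchy–Schwarz, (6) and Lemma 1(a) give $[\|H\|_F]_q\le C\sqrt{qD}\sqrt D$, as required.

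**Two blocks, one of them a singleton.** As $H$ is symmetric, we may assume that the singleton is a row index. For a unit vector $y\in\mathbb R^d$, let $Q_y:\mathbb R^{d^{k-1}}\to\mathbb R^D$ be the isometry that inserts the factor $y$ at that index. Then $\|H\|_P=\sup_y\|Q_y^\top H\|_F$.

Put $\Gamma=\sup_y\|GQ_y\|_{\rm op}$. This is the spectral norm of an $N\times d\times d^{k-1}$ Gaussian tensor. Since $k\ge2$, Lemma 1(a) gives $[\Gamma]_{2q}^2\le C\Lambda d^{k-1}$.

Fix $\nu$ and $y$, and write $Q=Q_y$ and $\Pi=I-QQ^\top$. Since $GQ$ has rank at most $N$,

$$\|Q^\top HQ\|_F\le\sqrt N\,\mathbb E_\nu\Gamma^2+Nd^{(k-1)/2}.$$

Next let $Y=\mathbb E_\nu[G\Pi\mid GQ]$. Under the Gaussian law, $GQ$ and $G\Pi$ are independent. The chain rule for relative entropy and (F2) therefore give $\mathbb E_\nu\|Y\|_F^2\le2\kappa$. Hence

$$\|Q^\top H\Pi\|_F=\|\mathbb E_\nu[(GQ)^\top Y]\|_F\le\sqrt{2\kappa\,\mathbb E_\nu\Gamma^2}.$$

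Neither bound depends on $y$. Adding them and using $\Lambda q=d$, we obtain for large $q$

$$[\|H\|_P]_q\le C\Lambda^{3/2}D/\sqrt d+C\sqrt{qD\,\Lambda d^{k-1}}\le CD.$$

**Two blocks, neither a singleton.** By Lemma 1(b), it suffices to bound $\|U^\top U'\|_P$. Suppose the first block contains $i$ row indices and $j$ column indices, so that $2\le i+j\le2k-2$. If $|i-j|=k$, the norm is at most $\|U\|_{\rm op}\|U'\|_{\rm op}$, and Lemma 1(a) gives the bound $CD$.

Otherwise $|i-j|\le k-1$. The flattening is $K=\sum_{a=1}^NU_a\otimes U'_a$, where $U_a$ and $U'_a$ are the $a$-th rows, reshaped to $d^i\times d^{k-i}$ and $d^j\times d^{k-j}$. Conditionally on $U$, the parameter in (F3) is

$$\omega=\max\Big(d^{k-j}\Big\|\sum_aU_aU_a^\top\Big\|_{\rm op},\ d^{j}\Big\|\sum_aU_a^\top U_a\Big\|_{\rm op}\Big).$$

Each sum is the Gram matrix of a standard Gaussian matrix. By Lemma 1(a),

$$[\omega]_q\le C\big(d^{k+i-j}+Nd^{2k-i-j}+d^{k-i+j}+Nd^{i+j}\big)\le C\Lambda d^{2k-1}.$$

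Since $\|\cdot\|_P\le\|\cdot\|_F$, the map $U'\mapsto\|U^\top U'\|_P$ is $\|U\|_{\rm op}$-Lipschitz. For large $q$, (F3) and Gaussian concentration now give

$$[\|U^\top U'\|_P]_q\le CD\sqrt{\Lambda(\log d)/d}+C\sqrt{qD}\le CD.\qquad∎$$

**Lemma 3.** *If $w\sim\pi$ is independent of $(G,\mathcal F)$, then $[w^\top Hw]_q\le Cq$.*

*Proof.* Write $y_j=g_j/|g_j|$ with $g_j$ standard Gaussian. The factors $|g_j|^2/d$ have mean one and are independent of each other and of $w$. By Jensen's inequality,

$$D\,[w^\top Hw]_q\le\Big[\Big\langle H,\bigotimes_jg_jg_j^\top\Big\rangle\Big]_q.$$

Expand each factor as $I+(g_jg_j^\top-I)$, and decouple each centered factor as in Lemma 1(b). The right side is then at most

$$\sum_{S\subseteq\{1,\dots,k\}}2^{|S|}\Big[\Big\langle H,\bigotimes_{j\in S}g_jg_j'^\top\otimes\bigotimes_{j\notin S}I\Big\rangle\Big]_q,$$

where the $g_j'$ are independent copies. The term with $|S|=k$ is at most $CDq$, by (F1) applied conditionally on $H$ and by Lemma 2.

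Now let $|S|=s<k$. Condition on the vectors and apply Lemma 1(b). The pairing with $U^\top U'$ equals $\prod_{j\in S}|g_j||g_j'|$ times an inner product of independent standard Gaussians in dimension $Nd^{k-s}$. By (5), the term is at most

$$Cd^s\sqrt{qNd^{k-s}}\le CD\sqrt{q\Lambda}\le CDq.\qquad∎$$

## Appendix B. Diffusion Analysis of Interactive Protocols

Fix a deterministic $m$-bit protocol. We ignore nodes with a side of Lebesgue measure zero, since they are almost surely not visited. For every other node $v$, define the smooth positive functions

$$a_v(z)=\mathbb P(z+G\in\mathcal A_v),\qquad b_v(z)=\mathbb P(z+G'\in\mathcal B_v).$$

Let $\mathcal L_w$ be the generator of $(Z_t)$ given $w$. The *scores* of $v$ are $\alpha_v=\mathcal L_wa_v/a_v$ and $\beta_v=\mathcal L_wb_v/b_v$. For $\xi\in\mathbb R^N$,

$$a_v(z+\xi w^\top)=\mathbb E\big[1_{\mathcal A_v}(z+G)\,e^{\langle\xi,Gw\rangle-|\xi|^2/2}\big].$$

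Differentiating at $\xi=0$ gives

$$\alpha_v(z,w)=\mathbb E\big[\,|Gw|^2-N-\Lambda^{-2}\langle zw,Gw\rangle\ \big|\ z+G\in\mathcal A_v\big].\tag{7}$$

We first bound the scores under the null law, and then pass to the planted law.

**Lemma 4.** *There is $C_0\ge1$, depending only on $p$, with the following property. If $V_j$ is the node visited at depth $j\le m$, then under $\mathbb P_0$ both $[\alpha_{V_j}(Z,w)]_q$ and $[\beta_{V_j}(Z,w)]_q$ are at most $C_0q$.*

*Proof.* Let $\mathcal F=\sigma(Z,V_j)$. By the rectangle property, the law of $G$ given $\mathcal F$ is the Gaussian conditioned on $Z+G\in\mathcal A_{V_j}$. Thus $\kappa=\log(1/a_{V_j}(Z))$.

Given $Z$, node $v$ is visited with probability $a_v(Z)b_v(Z)\le a_v(Z)$. So $\mathbb E_0e^\kappa\le2^m$, and $\mathbb P_0(\kappa>m+s)\le e^{-s}$. This gives $[\kappa]_q\le m+q$, which implies (6).

By (7),

$$\alpha_{V_j}(Z,w)=w^\top Hw-\Lambda^{-2}\,\mathbb E_0[\langle Zw,Gw\rangle\mid\mathcal F,w].$$

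Lemma 3 bounds the first term. By Jensen and (5), the second has $q$-norm at most $C\Lambda^{-1}\sqrt{qN}=Cq$. The proof for $\beta$ is identical. ∎

*Proof of Theorem 3.* Set $T=e^{-3}/C_0$. In the integrals below, scores are evaluated along $(Z_s,w)$, and $\alpha^+=\max(\alpha,0)$.

**Step 1: moving both inputs to a common time.** By Itô's formula, $a_v(Z_s)\exp(-\int_t^s\alpha_v)$ is a nonnegative local martingale for $s\ge t$, and hence a supermartingale. Therefore

$$\mathbb E_1\Big[a_v(Z_T)e^{-\int_t^T\alpha_v^+}\ \Big|\ w,(Z_s)_{s\le t}\Big]\le a_v(Z_t).\tag{8}$$

Given $w$, the process is reversible, so likewise

$$\mathbb E_1\Big[b_v(Z_0)e^{-\int_0^t\beta_v^+}\ \Big|\ w,Z_t\Big]\le b_v(Z_t).$$

Apply these inequalities in turn, and recall that $(Z_t,w)$ has the law of $(Z,w)$. For every $\psi\ge0$ and $t\in[0,T]$, we obtain

$$\mathbb E_1\Big[\psi(Z_t,w)\,1\{v\text{ visited}\}\,e^{-\int_t^T\alpha_v^+-\int_0^t\beta_v^+}\Big]\le\mathbb E_0\big[\psi(Z,w)\,1\{v\text{ visited}\}\big].\tag{9}$$

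Here we used that, given $w$ and the whole path, $v$ is visited with probability $a_v(Z_T)b_v(Z_0)$.

**Step 2: the integrated scores stay small.** Put $\Phi_v=\int_0^T\alpha_v^+$ and $\Psi_v=\int_0^T\beta_v^+$. Call a run *bad* if some visited node has $\max(\Phi_v,\Psi_v)>q$.

Both integrals vanish at the root, and each bit changes only one of them. The first offending node therefore satisfies either $\Phi_v>q\ge\Psi_v$ or $\Psi_v>q\ge\Phi_v$.

Consider the first case. The set $\mathcal T=\{t:\int_t^T\alpha_v^+\le q\}$ is an interval on which $\alpha_v^+$ integrates to exactly $q$. Jensen's inequality gives

$$1\le\frac1T\int_{\mathcal T}\Big(\frac{T\alpha_v^+(Z_t,w)}q\Big)^qdt\le\frac{e^{2q}}T\int_0^T\Big(\frac{T\alpha_v^+(Z_t,w)}q\Big)^qe^{-\int_t^T\alpha_v^+-\int_0^t\beta_v^+}\,dt.$$

Combining this with (9),

$$\mathbb P_1(v\text{ visited},\ \Phi_v>q\ge\Psi_v)\le e^{2q}\,\mathbb E_0\Big[\Big(\frac{T\alpha_v^+(Z,w)}q\Big)^q1\{v\text{ visited}\}\Big].$$

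By Lemma 4, the sum over all nodes at a given depth is at most $e^{2q}(TC_0)^q=e^{-q}$. The second case is the same, using the interval $\{t:\int_0^t\beta_v^+\le q\}$. Thus a run is bad with probability at most $2me^{-q}$.

**Step 3: runs that are not bad.** For a leaf $v$, integrate over $G$ and then apply (8) with $t=0$. As $G'$ is independent of the path,

$$\begin{aligned}\mathbb E_1\big[\varphi(v,B,w)1\{V=v,\ \Phi_v\le q\}\big]&\le e^q\,\mathbb E_1\big[\varphi(v,B,w)1_{\mathcal B_v}(B)\,a_v(Z_T)e^{-\Phi_v}\big]\\&\le e^q\,\mathbb E_1\big[\varphi(v,B,w)1_{\mathcal B_v}(B)\,a_v(Z_0)\big]\\&=e^q\,\mathbb E_0\big[\varphi(v,B,w)1\{V=v\}\big].\end{aligned}$$

Sum over the leaves and add the probability of a bad run. ∎

## Appendix C. Proofs of the Lower Bounds

Fix $T$ from Theorem 3, and then choose $\Lambda$ large in terms of $p$ and $T$. Put

$$R=4\Lambda\sqrt N,\qquad\varepsilon=\frac T{512\Lambda},\qquad\tau=\frac{e^5}{\sqrt\Lambda}\le\frac T{16},\qquad\mu=\sqrt{2(1+\lambda)N}.$$

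Given $n$, take $q=\lfloor n/\Lambda^2\rfloor$. Then $N\le n$ and $m=\Lambda^kq^p\ge cn^p$.

Our losses depend only on an $N\times d\times\dots\times d$ block of $X$. Restriction to this block maps the nuclear-norm ball onto the smaller ball, so we work there. By averaging, it suffices to treat deterministic protocols on random inputs. We pad each protocol to exactly $m$ bits.

For a standard Gaussian $G$ we have $\|G\|_\sigma^2\le N+\|G^\top G-NI\|_\sigma$. By Lemma 1(c) and Markov's inequality, $\|G\|_\sigma\le\sqrt N+C\sqrt d$ except with probability $e^{-q}$. After rescaling, this applies to $A$, $B$ and $M_0$. Also $Mw\sim\mathcal N(0,2(1+\lambda)I)$ under $\mathbb P_1$.

Hence there is an event $\mathcal E$, with $\mathbb P_1(\mathcal E)\ge1-Ce^{-q}$, on which

$$\|A\|_\sigma,\|B\|_\sigma\le\tfrac R2,\qquad\|M_0\|_\sigma\le\sqrt{2N}+C\sqrt d,\qquad\big||Mw|-\mu\big|\le C\sqrt d,\qquad|x|\le2\sqrt N.$$

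Since $\lambda\ge T/2$, we have $\mu-\sqrt{2N}\ge0.28\,T\sqrt N$. As $d=N/\Lambda$ and $\Lambda$ is large, $|Mw|-\|M_0\|_\sigma\ge T\sqrt N/4$ on $\mathcal E$. By (4), every feasible $X$ then satisfies

$$\langle M,X\rangle\le|Mw|-\tfrac14T\sqrt N+2\sqrt N\,|Xw|.\tag{10}$$

The atom $X_w=(Mw/|Mw|)\,w^\top$ has $\langle M,X_w\rangle=|Mw|$.

For a fixed unit product vector $u$, comparison with one coordinate of $y_1$ gives $[\langle u,w\rangle]_q\le\sqrt{q/d}=\Lambda^{-1/2}$. By convexity, the same bound holds for $|Xw|$ when $X$ is fixed and feasible. Therefore

$$\pi(|\langle u,w\rangle|>\tau)\le e^{-5q},\qquad\pi(|Xw|>\tau)\le e^{-5q}.\tag{11}$$

In both proofs below, a worker whose tensor has spectral norm above $R/2$ uses the zero loss. This rule is local, and it changes nothing on $\mathcal E$.

### C.1 Finding a solution

*Proof of Theorem 1.* Draw the inputs from $\mathbb P_1$, and set

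$$f_1(X)=-\langle A,X\rangle/R,\qquad f_2(X)=\langle B,X\rangle/R.$$

Then $F(X)=-\langle M,X\rangle/(2R)$. Let $\hat X$ be the output, which we may assume is feasible. If $\mathcal E$ holds and $|\hat Xw|\le\tau$, then (10) gives

$$F(\hat X)-F(X_w)\ge\frac{T\sqrt N}{16R}=8\varepsilon,$$

and the protocol fails.

Under $\mathbb P_0$, the output is independent of $w$. Theorem 3 and (11) therefore give

$$\mathbb P_1(|\hat Xw|>\tau)\le e^{-4q}+2me^{-q}.$$

The success probability is at most $Cme^{-q}$. After decreasing $c$, this is at most $e^{-cn}$ for large $n$. ∎

### C.2 Estimating the optimal value

*Proof of Theorem 2.* Worker 2 also receives a list $u_1,\dots,u_J$ of unit product vectors, where $J=\lceil e^{4q}\rceil$. Keep $f_1$ as before, and set

$$\mathcal C=\{X:|Xu_i|\le\tau\text{ for all }i\},\qquad f_2(X)=\langle B,X\rangle/R+\tfrac14\operatorname{dist}_F(X,\mathcal C)^2.$$

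The set $\mathcal C$ is closed and convex, and contains $0$. The penalty is therefore convex and $\frac12$-smooth, and its gradient has Frobenius norm at most $\frac12$ on the ball. So $f_2$ is admissible.

We compare two experiments, both with $(A,B,w)\sim\mathbb P_1$. In the *absent* experiment, the list consists of independent samples from $\pi$. In the *present* experiment, a uniformly random entry of that list is replaced by $w$.

**The optimal values differ.** In the absent experiment, (11) shows that $X_w\in\mathcal C$ except with probability $Je^{-5q}\le2e^{-q}$. If this and $\mathcal E$ hold, then $F^*\le-|Mw|/(2R)$.

In the present experiment, $|Xw|\le\tau+\Delta$, where $\Delta=\operatorname{dist}_F(X,\mathcal C)$. On $\mathcal E$, inequality (10) gives, for every feasible $X$,

$$2F(X)+\frac{|Mw|}R\ge\frac T{32\Lambda}-\frac\Delta{2\Lambda}+\frac{\Delta^2}4\ge\frac T{32\Lambda}-\frac1{4\Lambda^2}\ge8\varepsilon,$$

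where we used $\Lambda\ge16/T$. Thus $F^*\ge-|Mw|/(2R)+4\varepsilon$.

For large $\Lambda$, we also have $\big||Mw|-\mu\big|/(2R)<\varepsilon$ on $\mathcal E$. Outside an event of probability $Ce^{-q}$, comparing an $\varepsilon$-accurate estimate with $-\mu/(2R)+2\varepsilon$ therefore identifies the experiment.

**The transcripts are close.** Each $\mathcal B_v$ is now a set of pairs consisting of a tensor and a list. For fixed $B$, let $\theta(v,B)$ be the probability that an independent list puts this pair in $\mathcal B_v$. Let $\theta(v,B,w)$ be the same probability after $w$ replaces a random entry. Define

$$\rho_{v,B}(w)=\theta(v,B,w)/\theta(v,B),\qquad\varphi(v,B,w)=(1-\rho_{v,B}(w))^+,$$

with $\rho_{v,B}=1$ if $\theta(v,B)=0$. The total variation distance between the two laws of the leaf is at most

$$\sum_v\mathbb E_1\big[1_{\mathcal A_v}(A)\,(\theta(v,B)-\theta(v,B,w))^+\big]=\mathbb E_{\rm absent}\,\varphi(V,B,w).\tag{12}$$

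The function $\rho_{v,B}$ is the $\pi$-density of a random entry of the list, conditioned on an event of probability $\theta(v,B)$. Relative entropy is convex, and it is superadditive with respect to a product measure. This entry therefore has relative entropy at most $J^{-1}\log(1/\theta(v,B))$.

Under $\mathbb P_0$ with an independent list, $w$ is independent of $(V,B)$. Moreover $\mathbb P_0(V=v\mid B)\le\theta(v,B)$, so $\mathbb E_0[1/\theta(V,B)]\le2^m$. Pinsker's and Jensen's inequalities give

$$\mathbb E_0\,\varphi(V,B,w)\le\sqrt{m/J}.$$

Now apply Theorem 3 for each fixed list, and average over the list. This bounds (12) by $e^q\sqrt{m/J}+2me^{-q}\le3me^{-q}$. On an equal mixture of the two experiments, the protocol therefore succeeds with probability at most $\frac12+Cme^{-q}\le\frac12+e^{-cn}$. ∎

### C.3 The corollaries

*Proof of Corollary 1.* Choose $p$ disjoint groups of $\lfloor n/p\rfloor$ coordinates. Map a symmetric tensor to $p^{p/2}$ times the block whose $j$-th index lies in group $j$.

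If $u_j$ is the restriction of a unit vector $u$ to group $j$, then $u^{\otimes p}$ maps to $p^{p/2}u_1\otimes\dots\otimes u_p$. By the AM–GM inequality, this lies in the unit nuclear-norm ball, and every atom arises in this way. So the map sends $\mathcal S$ onto that ball. Compose it with the losses of Theorem 1. ∎

*Proof of Corollary 2.* Write the admissible linear losses as $f_i=-\langle A_i,\cdot\rangle$. Worker $i$ rounds the entries of $n^pA_i$ to integers and feeds them to the streaming algorithm. After rescaling, the rounding error has spectral norm at most $n^{-p/2}$.

For large $n$, the returned atom is therefore $\varepsilon$-optimal for (1). Passing the memory state between the workers costs at most $2rs$ bits, and Theorem 1 applies. ∎
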